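# An Exact Convergence Criterion for the Proximal Point Algorithm under R-Continuity in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, R-continuity of the inverse of a maximally monotone operator makes the Proximal Point Algorithm (**PPA**) converge strongly, whatever the modulus function. We determine which moduli retain this property in $L^p(0,1)$, $1<p<\infty$, $p\ne2$. Global R-continuity with a concave modulus $\rho$ guarantees convergence if and only if $\int_0^1(\rho(t)/t)^2\,dt<\infty$. If the integral is finite, every proximal sequence has finite length. If it is infinite, some proximal sequence tends to infinity in norm while its distance to the solution set tends to zero. For Hölder moduli the threshold exponent is $1/2$, and we find the exact worst-case orders of convergence and divergence.

**Keywords.** R-continuity, Proximal Point Algorithm, metric resolvent, $L^p$ spaces, finite length, convergence rate

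**AMS Subject Classification.** 47H05, 47J25, 46B20, 49J53

## 1. Introduction

Throughout, $\mathbb X$ is a real Banach space with dual $\mathbb X^*$ and closed unit ball $\mathbb B$. We write $\mathbf d(x,S)$ for the distance from a point to a set, and
$$J(x)=\{a\in\mathbb X^*:\langle a,x\rangle=\|x\|^2=\|a\|^2\}$$
for the duality mapping. Let $\mathcal A:\mathbb X\rightrightarrows\mathbb X^*$ be maximally monotone, with nonempty solution set $S=\mathcal A^{-1}(0)$. A *proximal sequence* with step $\gamma>0$ is a sequence $(x_n)_{n\ge0}$ satisfying
$$0\in J(x_n-x_{n-1})+\gamma\mathcal A(x_n),\qquad n\ge1.\tag{1}$$
This is **PPA** with the metric resolvent. For $\mathcal A=\partial f$, it says that $x_n$ minimizes $f+\|\cdot-x_{n-1}\|^2/(2\gamma)$.

Following Le [9], the mapping $\mathcal A^{-1}$ is *R-continuous at zero*, with modulus $\rho$ and radius $\sigma$, if
$$\mathcal A^{-1}(a)\subset S+\rho(\|a\|)\mathbb B\qquad\text{whenever }\|a\|\le\sigma.\tag{2}$$
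Le and Théra [12] extended this notion to Banach spaces, and stressed that it requires neither a unique solution nor a linear modulus. Their analysis of **PPA**, however, takes place in Hilbert spaces. This suggests the following question.

> Outside Hilbert spaces, which moduli $\rho$ in (2) guarantee that **PPA** converges?

In a Hilbert space all of them do. There the steps tend to zero, so (2) gives $\mathbf d(x_n,S)\to0$, and Fejér monotonicity gives
$$\|x_m-x_n\|\le2\,\mathbf d(x_n,S),\qquad m\ge n.\tag{3}$$
Rates in that setting are due to Luque [13] for linear moduli and to Borwein, Li and Tam [5], among others, for Hölder moduli. The later studies of R-continuity in [10, 11] also treat **PPA** in Euclidean or Hilbert spaces.

Banach spaces carry several different resolvents (see the survey [16]). The resolvent of an accretive operator is nonexpansive, and Kohlenbach [8] obtained rates for it under a modulus of regularity. The resolvent $(J+\gamma\mathcal A)^{-1}J$ decreases a Bregman distance to each solution. The resolvent in (1), a mapping of type (P) in the terminology of [2], comes with neither property. Matsushita and Xu [14] gave a condition for finite termination of **PPA** in Banach spaces. We know of no earlier answer to the question above.

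We answer it in $L^p(0,1)$ for all $1<p<\infty$, $p\neq2$. When $\sigma=\infty$, a concave modulus guarantees convergence exactly when
$$\int_0^1\Big(\frac{\rho(t)}{t}\Big)^2dt<\infty\tag{4}$$
(Theorem 8). The condition depends on neither $p$ nor $\gamma$.

For $\rho(t)=Lt^\theta$ with $0<\theta<1$, put $\mu=1/(2-2\theta)$. Theorems 4 and 9 give the following exact worst-case orders.

| Exponent | $\mathbf d(x_n,S)$ | Behaviour of $(x_n)$ |
|---|---|---|
| $1/2<\theta<1$ | $n^{1/2-\mu}$ | converges with error $n^{1-\mu}$ |
| $\theta=1/2$ | $n^{-1/2}$ | norm grows like $\log n$ |
| $0<\theta<1/2$ | $n^{1/2-\mu}$ | norm grows like $n^{1-\mu}$ |

Thus the distance to $S$ obeys the Hilbertian bound in every $L^p$. But even for a convergent sequence, (3) can fail by a factor of order $\sqrt n$.

Section 2 contains the basic inequalities. Section 3 proves the positive results, and Section 4 shows that they are sharp. Section 5 lists some remaining questions.

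## 2. Mathematical preliminaries

**Definition 1.** A *modulus* is a nondecreasing function $\rho:\mathbb R^+\to\mathbb R^+$ with $\lim_{t\to0^+}\rho(t)=\rho(0)=0$. If $S\neq\emptyset$ and (2) holds with $\sigma=\infty$, we call $\mathcal A^{-1}$ *globally R-continuous at zero*.

We use two facts about reflexive spaces [15]. First, if $\mathbb X$ and $\mathbb X^*$ are strictly convex, then (1) determines a unique sequence from each $x_0$. Second, the sum of two maximally monotone operators is maximally monotone when one of them has full domain.

We write $L^p=L^p(0,1)$ with $1<p<\infty$, $q=p/(p-1)$, and $s^{\langle\alpha\rangle}=|s|^\alpha\operatorname{sgn}s$. The duality mapping of $L^p$ and its inverse are
$$J(u)=\|u\|^{2-p}u^{\langle p-1\rangle},\qquad J^{-1}(a)=\|a\|^{2-q}a^{\langle q-1\rangle}.$$
The latter is the Fréchet gradient of $\frac12\|\cdot\|^2$ on $L^q$.

Given a proximal sequence, set
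$$u_n=\frac{x_{n-1}-x_n}{\gamma},\qquad r_n=\|u_n\|,\qquad d_n=\mathbf d(x_n,S),$$
and choose $a_n\in\mathcal A(x_n)\cap J(u_n)$.

**Lemma 1.** *In any Banach space:*

a) $\langle a_n,u_{n+1}\rangle\ge r_{n+1}^2$ *for* $n\ge1$. *In particular, $(r_n)$ is nonincreasing.*

b) $\gamma\sum_{k=n+1}^m\langle a_m,u_k\rangle\le r_md_n$ *for* $0\le n<m$. *In particular,* $\gamma r_{n+1}\le d_n$.

*Proof.* Part a) is the inequality $\langle a_n-a_{n+1},x_n-x_{n+1}\rangle\ge0$. For $z\in S$, monotonicity gives
$$0\le\langle a_m,x_m-z\rangle\le r_m\|x_n-z\|-\gamma\sum_{k=n+1}^m\langle a_m,u_k\rangle.$$
Taking the infimum over $z$ proves b). ∎

Roughly speaking, a) says that the direction of motion changes little while the speed is almost constant, and b) limits the length of an almost straight run. The next definition makes the first statement quantitative.

**Definition 2.** A sequence $(\delta_m)_{m\ge1}$ in $(0,1/2]$ is *admissible* for $\mathbb X$ if, for all $m$, all unit vectors $e_0,\dots,e_m$ and all $e_k^*\in J(e_k)$,
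$$\sum_{k=0}^{m-1}\big(1-\langle e_k^*,e_{k+1}\rangle\big)\le\delta_m\quad\Longrightarrow\quad\langle e_m^*,e_k\rangle\ge\tfrac12\quad(0\le k\le m).$$

**Lemma 2.** a) *Every uniformly smooth space has an admissible sequence.*

b) *In $L^p$ one can take $\delta_m=c_p/m$ for some $c_p>0$.*

*Proof.* a) The terms of the sum are nonnegative, so the hypothesis gives
$$\|e_k^*+e_{k+1}^*\|\ge\langle e_k^*+e_{k+1}^*,e_{k+1}\rangle\ge2-\delta_m.$$
Since $\mathbb X^*$ is uniformly convex, a small enough $\delta_m$ forces $\|e_k^*-e_{k+1}^*\|\le1/(2m)$. Then $\langle e_m^*,e_k\rangle\ge1-\|e_m^*-e_k^*\|\ge1/2$.

b) We use the Mazur map $e\mapsto e^{\langle p/2\rangle}$, as in the stability form of Hölder's inequality [1]. Consider
$$B(s,t)=\frac{|s|^p}q+\frac{|t|^p}p-s^{\langle p-1\rangle}t,\qquad E(s,t)=\big(s^{\langle p/2\rangle}-t^{\langle p/2\rangle}\big)^2.$$
Both functions are continuous, homogeneous of degree $p$, and positive for $s\ne t$. Moreover, $B/E\to2(p-1)/p^2$ as $t/s\to1$. By compactness of the unit circle, $E/\beta\le B\le\beta E$ for some $\beta=\beta(p)\ge1$.

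For unit vectors $e,f\in L^p$ we have $1-\langle Je,f\rangle=\int B(e,f)$. With $h_k=e_k^{\langle p/2\rangle}\in L^2$, it follows that
$$1-\langle e_m^*,e_k\rangle\le\beta\|h_m-h_k\|_2^2\le\beta m\sum_{i=0}^{m-1}\|h_i-h_{i+1}\|_2^2\le\beta^2m\delta_m.$$
Take $c_p=1/(2\beta^2)$. ∎

## 3. Convergence Rate of PPA under R-Continuity in Banach Spaces

The following lemma takes the place of Fejér monotonicity.

**Lemma 3.** *Let $(\delta_m)$ be admissible, $n\ge1$ and $r_n>0$. For every integer $m>4d_n/(\gamma r_n)$,*
$$r_{n+m}\le e^{-\delta_m}r_n.$$

*Proof.* Suppose not. Then $r_{n+k}>r_n/2$ for $0\le k\le m$. Put $e_k=u_{n+k}/r_{n+k}$ and $e_k^*=a_{n+k}/r_{n+k}$. By Lemma 1 a),
$$\sum_{k=0}^{m-1}\big(1-\langle e_k^*,e_{k+1}\rangle\big)\le\sum_{k=0}^{m-1}\Big(1-\frac{r_{n+k+1}}{r_{n+k}}\Big)\le\log\frac{r_n}{r_{n+m}}<\delta_m.$$
Hence $\langle a_{n+m},u_{n+k}\rangle\ge r_{n+m}r_n/4$ for $1\le k\le m$. Lemma 1 b) now gives $\gamma mr_n/4\le d_n$, a contradiction. ∎

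**Theorem 4.** *Assume (2), and let $(x_n)$ be a proximal sequence with any step $\gamma>0$. Suppose that $r_{n_0}\le\sigma$ for some $n_0\geq1$. This holds with $n_0=1$ if $\sigma=\infty$ or $d_0\le\gamma\sigma$.*

a) *If $\mathbb X$ is uniformly smooth, then $r_n\to0$ and $d_n\to0$. If also $\rho(t)=Lt$, then $(x_n)$ converges to a point of $S$ at a linear rate.*

b) *If $\mathbb X=L^p$, then for $n\ge n_0$,*
$$\sum_{k\ge n}\|x_k-x_{k-1}\|\le C_p\,\gamma\int_0^{2r_n}\Big(1+\frac{\rho(t)}{\gamma t}\Big)^2dt.\tag{5}$$
*In particular, under (4) the sequence has finite length and converges strongly to some $x_\infty\in S$.*

c) *Let $\mathbb X=L^p$, $\rho(t)=Lt^\theta$ with $0<\theta<1$, and $\mu=1/(2-2\theta)$. Then $r_n=O(n^{-\mu})$ and $d_n=O(n^{1/2-\mu})$. Moreover,*
$$\begin{aligned}\|x_n-x_\infty\|&=O(n^{1-\mu})&&\text{if }\theta>1/2,\\ \|x_n\|&=O(\log n)&&\text{if }\theta=1/2,\\ \|x_n\|&=O(n^{1-\mu})&&\text{if }\theta<1/2.\end{aligned}$$

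*Proof.* Since $x_n\in\mathcal A^{-1}(a_n)$, we have $d_n\le\rho(r_n)$ for $n\ge n_0$. If some $r_n$ vanishes, the sequence is eventually constant in $S$. We therefore assume that all $r_n$ are positive.

a) Suppose $r=\inf_n r_n>0$. Then Lemma 3 applies to every $n\ge n_0$ with one fixed $m>4\rho(r_{n_0})/(\gamma r)$. This forces $r_n\to0$, a contradiction. Thus $r_n\to0$ and $d_n\to0$.

If $\rho(t)=Lt$, one fixed $m>4L/\gamma$ works for all $n\ge n_0$. Hence $r_n$, and with it $\sum_{k\ge n}r_k$, decays geometrically. The limit of $(x_n)$ lies in $S$ because $S$ is closed.

b) Let $\nu(t)$ be the number of indices $n\ge n_0$ with $t/2<r_n\le t$. These indices are consecutive. At each of them Lemma 3 applies with $m=\lfloor8\rho(t)/(\gamma t)\rfloor+1$ and gives $r_{n+m}\le e^{-c_p/m}r_n$. Consequently,
$$\nu(t)\le m\lceil m/c_p\rceil\le C\Big(1+\frac{\rho(t)}{\gamma t}\Big)^2,\tag{6}$$
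where $C$ depends only on $p$. Put $\tau_i=2^{-i}r_n$. Then $\sum_{k\ge n}r_k\le\sum_{i\ge0}\tau_i\nu(\tau_i)$. Since $\rho$ is nondecreasing,
$$\tau_i\nu(\tau_i)\le4C\int_{\tau_i}^{2\tau_i}\Big(1+\frac{\rho(t)}{\gamma t}\Big)^2dt.$$
Summing over $i$ proves (5).

c) By (6), $\nu(t)\le C't^{-1/\mu}$ for $t\le r_{n_0}$. Summing over the values $t=2^{-i}r_{n_0}\ge r_n$, $i\geq0$, gives $n-n_0\le C''r_n^{-1/\mu}$. Thus $r_n=O(n^{-\mu})$. The bound on $d_n$ follows from $\theta\mu=\mu-1/2$. The other bounds follow by summing the steps. ∎

**Remark 1.** Linear convergence is proved in [12] for $\gamma>2L$ in Hilbert spaces. If $\rho(t)=Lt$ and $\sigma=\infty$, Lemma 1 b) gives $d_{n+1}\le Lr_{n+1}\le(L/\gamma)d_n$. So $\gamma>L$ suffices in every Banach space.

Without smoothness, this restriction is sharp. Equip $\mathbb R^2$ with the maximum norm and take $\mathcal A(s,t)=(t,-s)$, so that $L=1$. The cycle $(1,0),(0,1),(-1,0),(0,-1)$ is then a proximal sequence with $\gamma=1$.

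**Remark 2.** For $\mathcal A=\partial f$, a weaker condition suffices in any Banach space, by a standard descent argument (compare [4]). We have
$$\gamma r_{n+1}^2\le f(x_n)-f(x_{n+1}),\qquad f(x_n)-\min f\le r_nd_n.$$
Hence $r_n\to0$ and $\nu(t)\le1+4\rho(t)/(\gamma t)$. The length is therefore finite whenever $\int_0^1\rho(t)t^{-1}dt<\infty$, which covers all Hölder moduli.

## 4. Necessity of the Integral Condition

In this section $\mathbb X=L^p$ with $p\ne2$. Slow rotations and their direct sums are the usual source of lower bounds in Hilbert spaces [6, 7]. There they produce long trajectories whose steps cancel. We place such rotations in $L^p$ so that the nonlinearity of $J$ turns a fixed fraction of the length into displacement along $S$.

Regard $V=\mathbb C^2$ as a real Euclidean space. For $y=(z,w)\in V$, put
$$\Omega y=(iz,2iw),\qquad P(y)=\operatorname{Re}(z^2\bar w).$$
The map $\Omega$ is skew, $|y|\le|\Omega y|\le2|y|$, and $|P(y)|\le|y|^3$. Since $(1+is)^2(1-2is)=1+3s^2+2is^3$, expanding $P(y+s\Omega y)$ gives
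$$\langle\nabla P(y),\Omega y\rangle=0,\qquad D^2P(y)[\Omega y,\Omega y]=6P(y).\tag{7}$$
Let $\mathcal H$ be the Hilbert space of square-summable sequences $v=(v_j)_{j\ge1}$ in $V$, with norm $|v|$. Set $\mathcal P(v)=\sum_jP(v_j)$, so that $|\mathcal P(v)|\le|v|^3$.

**Proposition 5.** *For every $\eta\in(0,1/2]$ there are a bounded linear map $T:\mathcal H\to L^q$ and a real number $b\neq0$ with the following properties. For $v\ne0$, the vectors $u=J^{-1}(Tv)\in L^p$ and $g=T^*u\in\mathcal H$ satisfy*

a) $|g_j-v_j|\le\eta|v_j|$ *for all* $j$;

b) $\langle v_j,\Omega g_j\rangle=\langle\nabla P(v_j),\Omega g_j\rangle=0$ *for all* $j$;

c) $\big|\,b\int_0^1u-\mathcal P(v)/|v|^2\,\big|\le\eta|v|$.

*Moreover, $|v|/2\le\|Tv\|\le2|v|$.*

*Proof.* For $y=(z_1+iz_2,\ w_1+iw_2)$, define
$$M(y)=\begin{pmatrix}w_1&w_2&z_1\\ w_2&-w_1&z_2\\ z_1&z_2&0\end{pmatrix}.$$
Then $\operatorname{tr}M(y)=0$, $\operatorname{tr}M(y)^2=2|y|^2$ and $\det M(y)=P(y)$. The eigenvalues of $M(y)$ therefore depend only on $|y|$ and $P(y)$.

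View $(0,1)$ as a probability space. Choose mutually independent random vectors $G_j$ and $\xi_j$, $j\ge1$, with $G_j$ standard Gaussian in $V$ and $\xi_j$ uniform on the unit sphere of $\mathbb R^3$. Put
$$G(v)=\sum_j\langle G_j,v_j\rangle,\qquad W(v)=\sum_j\xi_j^{\top}M(v_j)\xi_j.$$
The terms of $W(v)$ are independent, centred and bounded by $\sqrt2|v_j|$. Hoeffding's inequality gives $\|W(v)\|_s\le C_s|v|$ for every finite $s\geq1$. A traceless symmetric $3\times3$ matrix $M$ satisfies $\mathbb E(\xi_j^\top M\xi_j)^3=\frac8{105}\operatorname{tr}M^3=\frac8{35}\det M$. Hence
$$\mathbb EW(v)=0,\qquad\mathbb EW(v)^3=\tfrac8{35}\mathcal P(v).\tag{8}$$

Let $Z$ be a standard normal variable and $\kappa=1/\|Z\|_q$. For $\varepsilon\in(0,1)$, to be chosen small, define
$$Tv=\kappa\big(G(v)+\varepsilon W(v)\big),\qquad\Psi(s)=\kappa^q\,\mathbb E|Z+s|^q.$$
The function $\Psi$ is even and $\Psi(0)=1$. Differentiating the Gaussian density shows that $\Psi$ is smooth, with $|\Psi^{(k)}(s)|\le C_k(1+|s|)^q$. Using $\mathbb E|Z|^{s+2}=(s+1)\mathbb E|Z|^s$, we also get
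$$\Psi^{(4)}(0)=\kappa^q\,\mathbb E\big[|Z|^q(Z^4-6Z^2+3)\big]=q(q-2)\ne0.\tag{9}$$

The function $\Phi(v)=\frac12\|Tv\|^2$ has gradient $g$. Since $G(v)$ has the law of $|v|Z$ and is independent of $W(v)$,
$$\Phi(v)=\tfrac12|v|^2F(v)^{2/q},\qquad F(v)=\mathbb E\,\Psi\big(\varepsilon W(v)/|v|\big).$$
All the assertions are positively homogeneous, so we assume $|v|=1$. Constants in the rest of this proof depend only on $q$. The bounds on $\Psi^{(k)}$ and on the moments of $W$ justify differentiation under the expectation, and give $F(v)=1+O(\varepsilon)$.

a) Let $h\in\mathcal H$ be supported in the $j$-th block. Then
$$DF(v)h=\varepsilon\,\mathbb E\big[\Psi'(\varepsilon W(v))\big(W(h)-\langle v,h\rangle W(v)\big)\big].$$
Let $v'$ be $v$ with its $j$-th block replaced by zero. The variable $W(h)$ is centred and independent of $W(v')$, so
$$\big|\mathbb E[\Psi'(\varepsilon W(v))W(h)]\big|=\big|\mathbb E\big[\big(\Psi'(\varepsilon W(v))-\Psi'(\varepsilon W(v'))\big)W(h)\big]\big|\le C|v_j||h|.$$
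As $|\langle v,h\rangle|\le|v_j||h|$, we obtain $|DF(v)h|\le C\varepsilon|v_j||h|$. Now
$$\langle g,h\rangle=F(v)^{2/q}\langle v,h\rangle+\tfrac1qF(v)^{2/q-1}DF(v)h.$$
Thus $|g_j-v_j|\le C\varepsilon|v_j|$, which proves a) for small $\varepsilon$. The bounds on $\|Tv\|$ follow from a) and $\|Tv\|^2=\langle g,v\rangle$.

b) By independence and rotational invariance, the law of $Tv$ depends on $v_j$ only through $|v_j|$ and $P(v_j)$. The same is then true of $\Phi(v)$. By (7) and skewness, the vector fields $\Omega y$ and $\Omega\nabla P(y)$ are orthogonal to both $y$ and $\nabla P(y)$. Their flows preserve $|y|$ and $P(y)$. Applied to the $j$-th block, they therefore preserve $\Phi$. Hence
$$\langle g_j,\Omega v_j\rangle=\langle g_j,\Omega\nabla P(v_j)\rangle=0,$$
and b) follows by skewness.

c) We have $\Psi'(s)=q\kappa^q\,\mathbb E(Z+s)^{\langle q-1\rangle}$, and so
$$\int_0^1u=\frac{\|Tv\|^{2-q}}{q\kappa}\,\mathbb E\,\Psi'(\varepsilon W(v)).$$
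Expand the odd function $\Psi'$ to third order. By (8), (9) and $\|Tv\|=1+O(\varepsilon)$,
$$\int_0^1u=\frac{4(q-2)\varepsilon^3}{105\,\kappa}\big(\mathcal P(v)+O(\varepsilon)\big).$$
Take $\varepsilon$ small and $b=105\kappa/(4(q-2)\varepsilon^3)$. ∎

**Remark 3.** Property b) rests on the conservation of eigenvalues, as in the isospectral flows of Bloch and Iserles [3]. Its exactness matters below. Block $j$ makes $4^j$ steps of relative size $2^{-j}$, so even a small first-order error could accumulate.

For a nonnegative sequence $(t_j)_{j\ge1}$ with $0<\sum_j2^jt_j<\infty$, define
$$\rho_0(t)=4\sum_j2^j\min\{t_j,t\},\qquad U_n=\sum_jt_je^{-4^{-j}n/10},\qquad Q_n=\sum_jt_j^3e^{-3\cdot4^{-j}n}.$$
By dominated convergence, $\rho_0$ is a modulus.

**Proposition 6.** *Let $\eta$ and $b$ be as in Proposition 5, and suppose that $t_j=0$ whenever $2^{-j}>\eta$. There are a maximally monotone operator $\mathcal A:L^p\rightrightarrows L^q$ and a proximal sequence with $\gamma=1$ such that:*

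a) *$\mathcal A^{-1}$ is globally R-continuous at zero with modulus $\rho_0$;*

b) *for an absolute constant $C_0$ and all $n\ge1$,*
$$b\int_0^1(x_{n-1}-x_n)\ \ge\ \frac{Q_n}{3U_n^2}-C_0\eta^{1/3}U_n;\tag{10}$$

c) $d_n\ge\frac14e^{-5}\,2^jt_j$ *whenever* $n\le4^j$.

*Proof.* Put
$$\Lambda y=(2^{-j}\Omega y_j)_j,\qquad K=\{y\in\mathcal H:|y_j|\le2^jt_j\text{ for all }j\}.$$
With $N_K$ denoting the normal cone, define
$$\mathcal A(x)=T\Lambda T^*x+TN_K(T^*x).$$
Since $T$ is bounded below, $T^*$ is onto and $(\ker T^*)^\perp=\operatorname{rge}T$. It follows that $TN_K(T^*x)$ is the normal cone at $x$ to the closed convex set $(T^*)^{-1}K$. The operator $T\Lambda T^*$ is bounded, linear and skew. By the sum theorem, $\mathcal A$ is maximally monotone.

a) Let $a\in\mathcal A(x)$. Write $y=T^*x\in K$ and $a=Tv$ with $v\in\Lambda y+N_K(y)$. If $y_j\ne0$, the $j$-th block of a normal vector is a real multiple of $y_j$, and so it is orthogonal to $\Omega y_j$. Thus $|v_j|\ge2^{-j}|y_j|$ for every $j$, and
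$$|y|\le\sum_j2^j\min\{t_j,|v|\}.$$
In particular, $S=\ker T^*$. Since $|v|\le2\|a\|$, duality gives
$$\mathbf d(x,S)=\sup_{\|Th\|\le1}\langle h,y\rangle\le2|y|\le\rho_0(\|a\|).$$
The distance is attained by reflexivity, so (2) holds with $\sigma=\infty$.

b) Let $\hat y=(1,1)/\sqrt2\in V$, so that $|\hat y|=1$ and $P(\hat y)>1/3$. Choose $x_0$ with $T^*x_0=(2^jt_j\Omega^{-1}\hat y)_j$. Let $(x_n)$ be the proximal sequence of the *linear* operator $T\Lambda T^*$ with $\gamma=1$. Put
$$y^n=T^*x_n,\qquad v^n=\Lambda y^n,\qquad g^n=T^*u_n.$$
Then $u_n=J^{-1}(Tv^n)$, and
$$v_j^0=t_j\hat y,\qquad v_j^{n-1}=v_j^n+2^{-j}\Omega g_j^n.\tag{11}$$
No $v^n$ is zero, since otherwise (11) would give $v^0=0$.

Fix $j$ and write $\lambda=4^{-j}$. By Proposition 5 b), $|v_j^{n-1}|^2=|v_j^n|^2+\lambda|\Omega g_j^n|^2$. Proposition 5 a) then yields
$$(1+\lambda/4)|v_j^n|^2\le|v_j^{n-1}|^2\le(1+9\lambda)|v_j^n|^2.$$
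As $\log(1+\lambda/4)\ge\lambda/5$, we obtain
$$t_je^{-5\lambda n}\le|v_j^n|\le t_je^{-\lambda n/10}.\tag{12}$$
In particular $|y_j^n|\le2^j|v_j^n|\le2^jt_j$. Thus $y^n\in K$, and $(x_n)$ is also a proximal sequence of $\mathcal A$.

Suppose $t_j>0$, so that $2^{-j}\le\eta$, and expand the cubic $P$ in (11). The first-order term vanishes by Proposition 5 b). Using (7) and Proposition 5 a),
$$\begin{aligned}P(v_j^{n-1})&=P(v_j^n)+\tfrac\lambda2D^2P(v_j^n)[\Omega g_j^n,\Omega g_j^n]+2^{-j}\lambda P(\Omega g_j^n)\\&=(1+3\lambda)P(v_j^n)+R_n,\qquad|R_n|\le C\eta\lambda|v_j^n|^3.\end{aligned}$$
Here and in the rest of this proof, $C$ denotes absolute constants. Solving the recursion gives
$$P(v_j^n)=(1+3\lambda)^{-n}P(v_j^0)-\sum_{k=1}^n(1+3\lambda)^{-(n-k+1)}R_k.$$
We have $e^\lambda\le1+3\lambda\le e^{3\lambda}$. By (12), the last sum is bounded in absolute value by
$$C\eta t_j^3e^{-3\lambda n/10}\,\lambda\sum_{i\ge0}e^{-7\lambda i/10}\le C\eta\big(t_je^{-\lambda n/10}\big)^3.$$
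Blocks with $t_j=0$ vanish by (12). Summing over $j$, we conclude that
$$|v^n|\le U_n,\qquad\mathcal P(v^n)\ge\tfrac13Q_n-C\eta U_n^3.\tag{13}$$

If $\mathcal P(v^n)\ge0$, then (13) gives
$$\frac{\mathcal P(v^n)}{|v^n|^2}\ge\frac{Q_n}{3U_n^2}-C\eta U_n.$$
If $\mathcal P(v^n)<0$, then (13) gives $Q_n/(3U_n^2)\le C\eta U_n$, and also
$$\frac{|\mathcal P(v^n)|}{|v^n|^2}\le|\mathcal P(v^n)|^{1/3}\le C\eta^{1/3}U_n.$$
In both cases, Proposition 5 c) yields (10).

c) Since $S=\ker T^*$ and $\|T^*\|\le2$, we have $|v_j^n|\le2^{1-j}|y^n|\le2^{2-j}d_n$. Now apply (12). ∎

We will use (10) on the windows $I_j=\{n:4^{j-1}<n\le4^j\}$. For $n\in I_j$,
$$Q_n\ge e^{-3}t_j^3,\qquad U_n\le\sum_{i\ge j}t_i+\sum_{i<j}t_i\exp(-4^{j-i}/40).\tag{14}$$
It remains to fit the sequence $(t_j)$ to a given modulus.

**Lemma 7.** *Let $\rho$ be a concave modulus for which (4) fails. There are numbers $\ell_j\in[0,1]$ such that:*

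a) $\sum_j\ell_j=\infty$;

b) $\ell_i\le2^{|i-j|}\ell_j$ *for all $i$, whenever* $\ell_j>0$;

c) *the choice $t_j=4^{-j}\ell_j$ gives* $\rho_0\le\rho$.

*Proof.* We have $\rho(t)=\int_0^t\rho'$, where the right derivative $\rho'$ is nonnegative and nonincreasing. Hardy's inequality
$$\int_0^1(\rho(t)/t)^2dt\le4\int_0^1\rho'(t)^2dt$$
shows that $\rho'\notin L^2(0,1)$. Let $\tau_j$ be the length of the interval $\{t\in(0,1):\rho'(t)\ge2^{j+3}\}$. Then $\sum_j4^j\tau_j=\infty$. Also $4\sum_j2^j\mathbf 1_{\{t<\tau_j\}}\le\rho'(t)$ for $t>0$, and integration gives
$$4\sum_j2^j\min\{\tau_j,t\}\le\rho(t).$$

Put $k_j=\min\{1,4^j\tau_j\}$, so that $\sum_jk_j=\infty$. Call $j$ a *peak* if $k_i\le2^{|i-j|}k_j$ for all $i$. Set $\ell_j=k_j$ at peaks and $\ell_j=0$ elsewhere. Then b) and c) hold.

For each $i$, the maximum over $j$ of $2^{-|i-j|}k_j$ is attained. By the triangle inequality, any maximizer is a peak. Therefore $k_i\le\sum_j2^{-|i-j|}\ell_j$. Summing over $i$ gives $\sum_ik_i\le3\sum_j\ell_j$, which proves a). ∎

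**Theorem 8.** *Let $1<p<\infty$, $p\ne2$, $\gamma>0$, and let $\rho$ be a concave modulus. Consider all maximally monotone operators $\mathcal A:L^p\rightrightarrows L^q$ whose inverse is globally R-continuous at zero with modulus $\rho$, and all their proximal sequences with step $\gamma$. The following are equivalent:*

a) $\int_0^1(\rho(t)/t)^2dt<\infty$;

b) *every such sequence has finite length and converges strongly to a solution;*

c) *every such sequence converges weakly;*

d) *no such sequence satisfies* $\|x_n\|\to\infty$.

*Proof.* Theorem 4 gives a) ⇒ b), and b) ⇒ c) ⇒ d) is clear. Suppose that a) fails. Replacing $\mathcal A$ by $\gamma\mathcal A$ and $\rho$ by $\rho(\cdot/\gamma)$, we may assume $\gamma=1$.

Define the absolute constants
$$K_0=2+\sum_{k\ge1}8^ke^{-4^k/40},\qquad c_0=\frac{e^{-3}}{4K_0^2}.$$
Choose $\eta\in(0,1/2]$ with $10C_0\eta^{1/3}\le c_0/2$. Take $(\ell_j)$ from Lemma 7, and replace by zero the finitely many terms with $2^{-j}>\eta$. This preserves all three properties. Apply Proposition 6 with $t_j=4^{-j}\ell_j$. The resulting operator belongs to our class because $\rho_0\le\rho$.

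Suppose $\ell_j>0$. Lemma 7 b) gives $t_i\le2^{j-i}t_j$ for $i\ge j$, and $t_i\le8^{j-i}t_j$ for $i<j$. By (14), $U_n\le K_0t_j$ on $I_j$. Since $I_j$ has $\frac34\cdot4^j$ elements,
$$\sum_{n\in I_j}\frac{Q_n}{3U_n^2}\ge c_0\ell_j.$$
This inequality is trivial when $\ell_j=0$. On the other hand, $\ell_j\le1$ implies
$$\sum_{n=1}^NU_n\le\sum_jt_j\min\{10\cdot4^j,N\}\le10\sum_{4^j\le N}\ell_j+\frac43.$$
Summing (10) over $1\le n\le N$ now yields
$$|b|\,\|x_0-x_N\|\ge b\int_0^1(x_0-x_N)\ge\frac{c_0}2\sum_{4^j\le N}\ell_j-2C_0.$$
The right-hand side tends to infinity, so d) fails. ∎

**Example 1.** Let $\rho$ be a concave modulus equal to $\sqrt t\,(\log(1/t))^{-\alpha}$ near zero. For $p\ne2$, it guarantees convergence in $L^p$ exactly when $\alpha>1/2$. In $L^2$ it does so for every $\alpha$.

The same construction shows that the Hölder rates cannot be improved.

**Theorem 9.** *Let $1<p<\infty$, $p\ne2$, $L,\gamma>0$, $0<\theta<1$ and $\mu=1/(2-2\theta)$. There are a maximally monotone $\mathcal A:L^p\rightrightarrows L^q$, whose inverse is globally R-continuous at zero with modulus $Lt^\theta$, and a proximal sequence with step $\gamma$ such that*
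$$r_n\asymp n^{-\mu},\qquad d_n\asymp n^{1/2-\mu},$$
*and*
$$\begin{aligned}\|x_n-x_\infty\|&\asymp n^{1-\mu}&&\text{if }\theta>1/2,\\ \|x_n\|&\asymp\log n&&\text{if }\theta=1/2,\\ \|x_n\|&\asymp n^{1-\mu}&&\text{if }\theta<1/2.\end{aligned}$$
*Here $\asymp$ means that the ratio lies between two positive constants for all large $n$.*

*Proof.* The upper bounds are Theorem 4 c). For the lower bounds, assume again that $\gamma=1$. Put
$$K_\theta=\sum_{k\ge0}4^{-\mu k}+\sum_{k\ge1}4^{\mu k}e^{-4^k/40}.$$
Choose $\eta\in(0,1/2]$ so that $C_0\eta^{1/3}K_\theta\le e^{-3}/(6K_\theta^2)$. Let $t_j=\alpha4^{-\mu j}$ when $2^{-j}\le\eta$, and $t_j=0$ otherwise. Since $\mu>1/2$, the series $\sum_j2^jt_j$ converges.

Splitting the sum defining $\rho_0(t)$ at $2^j=(\alpha/t)^{1-\theta}$ gives two geometric series, and hence $\rho_0(t)\le C_\theta\alpha^{1-\theta}t^\theta$. Choose $\alpha>0$ so that this is at most $Lt^\theta$, and apply Proposition 6.

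For large $j$ and $n\in I_j$, (14) gives $U_n\le K_\theta t_j$. Therefore (10) yields
$$b\int_0^1(x_{n-1}-x_n)\ge\frac{e^{-3}}{6K_\theta^2}\,t_j\ge c\,n^{-\mu}$$
for some $c>0$. This bounds $r_n$ from below. Summing it over the tail when $\theta>1/2$, and over initial segments when $\theta\le1/2$, gives the lower bounds for the iterates. Finally, Proposition 6 c) gives $d_n\ge c'n^{1/2-\mu}$. ∎

## 5. Conclusions

Global R-continuity drives the distance from the proximal iterates to the solution set to zero in every uniformly smooth space. Convergence of the iterates themselves requires more. In $L^p$ with $p\ne2$, the concave moduli that guarantee it are exactly those satisfying (4), however close $p$ is to $2$.

Three questions are not settled here. The solution sets in Section 4 are unbounded, and a weaker condition than (4) might suffice for bounded ones. The construction uses infinitely many independent random variables, so it does not give the exact criterion in $\ell^p$. Finally, for a finite radius $\sigma$, we have not determined whether the hypothesis $r_{n_0}\le\sigma$ of Theorem 4 holds automatically from a distant starting point.

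## References

[1] J. M. Aldaz, A stability version of Hölder's inequality, *J. Math. Anal. Appl.* 343 (2008), 842–852.

[2] K. Aoyama, F. Kohsaka, W. Takahashi, Three generalizations of firmly nonexpansive mappings: their relations and continuity properties, *J. Nonlinear Convex Anal.* 10 (2009), 131–147.

[3] A. M. Bloch, A. Iserles, On an isospectral Lie–Poisson system and its Lie algebra, *Found. Comput. Math.* 6 (2006), 121–144.

[4] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* 362 (2010), 3319–3363.

[5] J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.

[6] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

[7] G. Gu, J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495.

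[8] U. Kohlenbach, Quantitative results on the proximal point algorithm in uniformly convex Banach spaces, *J. Convex Anal.* 28 (2021).

[9] B. K. Le, R-continuity with applications to convergence analysis of Tikhonov regularization and DC programming, arXiv:2311.13096.

[10] B. K. Le, B. S. Mordukhovich, M. Théra, Compact R-continuity with applications to solving inclusions and convergence of algorithms, arXiv:2509.01872.

[11] B. K. Le, B. S. Mordukhovich, M. Théra, Convergence and stability analysis of a generalized proximal point algorithm and its inexact version, arXiv:2608.01584.

[12] B. K. Le, M. Théra, Explicit convergence rate of the proximal point algorithm under R-continuity, arXiv:2408.09139.

[13] F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, *SIAM J. Control Optim.* 22 (1984), 277–293.

[14] S. Matsushita, L. Xu, On convergence of the proximal point algorithm in Banach spaces, *Proc. Amer. Math. Soc.* 139 (2011), 4087–4095.

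[15] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[16] W. Takahashi, Proximal point algorithms and four resolvents of nonlinear operators of monotone type in Banach spaces, *Taiwanese J. Math.* 12 (2008), 1883–1910.
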